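# Minimax Projection-based Inference without Moment Conditions on the Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately one coefficient of a sparse linear model can be estimated when the design has i.i.d. rows but satisfies no moment or eigenvalue condition. We assume only that every linear residual of the target covariate on the other covariates has upper $u$-quantile at least $\phi(u)$ in absolute value, for $u\le1/2$. Let $s\ge1$ be the nuisance sparsity and $k=s\log p$. Suppose that the errors are standard normal, $p$ is large, $k\le n\le p$, and $s\le p^\gamma$ for a fixed $\gamma<1/2$. For every $\phi$, up to constant factors in the error and in the sample size, the minimax error is the reciprocal of
$$\frac1k\sup_{k\le t\le k^2}t\,\phi(t/n)+\Big\{\int_{k^2}^\infty\phi(t/n)^2\,dt\Big\}^{1/2},$$
where $\phi=0$ beyond $1/2$. The upper bound is attained by a projection-based estimator that uses an exhaustive search. The lower bound comes from a design built from Cauchy variables. If the design has bounded second moments and satisfies a small-ball condition, and $k=o(\sqrt n)$, then a quadratic program and the Lasso give an asymptotically normal estimator under sub-gaussian errors.

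*Key words and phrases:* Confidence interval, debiased Lasso, heavy-tailed design, minimax lower bound, small-ball condition.

## 1. Introduction

Consider the linear model
$$Y=\mathbf X\beta+\epsilon=X_j\beta_j+\mathbf X_{-j}\beta_{-j}+\epsilon,\qquad \|\beta_{-j}\|_0\le s,$$
where $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. rows and $\beta_j$ is the parameter of interest. Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) obtained confidence intervals for $\beta_j$ by correcting the Lasso along a projection direction $v\in\mathbb R^n$. Yi and Zhang (2022) chose $v$ by a quadratic program that trades bias against variance. Their analysis compares the solution with the population least squares residual of $X_j$. It requires sub-gaussian rows whose covariance has eigenvalues bounded away from zero. For non-Gaussian errors it also assumes a Lyapunov condition on the computed direction.

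Cai and Guo (2017) showed that the minimax rate for Gaussian designs with an unknown, well-conditioned covariance is $n^{-1/2}+s\log p/n$ when $s\le c\min(p^\gamma,n/\log p)$ and $\gamma<1/2$. Related lower bounds appear in Javanmard and Montanari (2018) and Bradic, Fan and Zhu (2022), and general loadings are studied in Xie and Huang (2026). Voltarelli and Oliveira (2026) weaken the tail conditions for the debiased Lasso. All of these works require moments of the design. For estimation of the whole vector $\beta$, small-ball conditions are known to replace much of the tail control; see Koltchinskii and Mendelson (2015) and Lecué and Mendelson (2017).

Because the program of Yi and Zhang ranges over all of $\mathbb R^n$, it can have good solutions when the population residual is useless or undefined. We ask what such a program needs from the design, and what accuracy is then possible. We obtain three results.

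1. For every lower bound on the quantiles of the residuals of $X_j$, we find the minimax rate, up to constant factors in the error and the sample size (Theorems 1 and 2). The lower bound uses Gaussian errors and $s\le p^\gamma$ with $\gamma<1/2$. The nuisance columns may be collinear and need not have a mean. For power tails, the rate changes form at tail indices $2$ and $1$.
2. When $s\log p=o(\sqrt n)$, root-$n$ normal inference needs only a second moment of $X_j$ and a small-ball condition on its residuals. It takes polynomial time if all columns have bounded second moments and all linear forms satisfy a small-ball condition (Theorem 3).
3. For the sub-gaussian designs of Yi and Zhang, with $\log p=o(n)$, fixed tuning constants and a nonrandom surrogate set, their Lyapunov condition automatically holds in probability (Proposition 2).

Section 2 introduces the estimator, Section 3 gives the minimax rate, and Section 4 treats asymptotic normality. Section 5 concludes. Proofs are in the Supplementary Material.

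Throughout, $p\ge n\ge3$, $s\ge1$ and $k=s\log p$. We write $X_l$ for the $l$th column, $X_{i,\cdot}$ for the $i$th row, $x$ for a generic row, and $e_l$ for the $l$th coordinate vector. The Euclidean norm is $\|\cdot\|$.

## 2. Projection-based estimator

### 2.1. Motivation

The usual measure of the information about $\beta_j$ is the residual variance $\min_bE(x_j-b^\top x_{-j})^2$. With heavy tails this may be infinite, or may be determined by events too rare to occur in the sample. We use quantiles instead. A *profile* is a nonincreasing function $\phi:(0,\infty)\to[0,\infty)$ that vanishes on $(1/2,\infty)$.

**Assumption 1.** The errors are i.i.d., independent of $\mathbf X$, and $E\exp(t\epsilon_1)\le\exp(\bar\sigma^2t^2/2)$ for all $t\in\mathbb R$.

**Assumption 2.** For every $b\in\mathbb R^{p-1}$ and $0<u\le1/2$,
$$\mathbb P\big(|x_j-b^\top x_{-j}|\ge\phi(u)\big)\ge u .$$

Let $\Theta(\phi,s)$ be the set of pairs consisting of a row distribution that satisfies Assumption 2 and a vector $\beta$ with $\|\beta_{-j}\|_0\le s$.

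The step profile $\phi(u)=\tau\mathbf 1\{u\le\rho\}$, with $\tau>0$ and $0<\rho\le1/2$, gives a small-ball condition on the residuals. By the Paley–Zygmund inequality, the designs of Yi and Zhang satisfy it with fixed $\tau$ and $\rho$.

### 2.2. A new projection direction

Let $\hat\beta$ minimize $\|Y-\mathbf Xb\|$ subject to $\|b_{-j}\|_0\le s$, and put
$$\tilde\beta_j(v)=\hat\beta_j+n^{-1}v^\top(Y-\mathbf X\hat\beta). \tag{2.1}$$
When $v^\top X_j=n$, this has the form used by Yi and Zhang. Define
$$B(v)=\sup\big\{|h_j-n^{-1}v^\top\mathbf Xh|:\ \|h_{-j}\|_0\le2s,\ \|\mathbf Xh\|\le1\big\}.$$
Whenever $B(v)$ is finite,
$$\big|\tilde\beta_j(v)-\beta_j-n^{-1}v^\top\epsilon\big|\le B(v)\,\|\mathbf X(\hat\beta-\beta)\|. \tag{2.2}$$
For $\lambda>0$, let $\hat v_\lambda$ minimize the convex function
$$L_\lambda(v)=n^{-1}\|v\|+\lambda\big\{kn^{-1}\|v\|_\infty+\sqrt k\,B(v)\big\}. \tag{2.3}$$
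Our interval of level $1-\alpha$ is
$$\tilde\beta_j(\hat v_1)\pm\bar\sigma\Big\{\sqrt{2\log(4/\alpha)}\;n^{-1}\|\hat v_1\|+16\sqrt k\,B(\hat v_1)\Big\}. \tag{2.4}$$
If $B\equiv\infty$, we take $\hat v_\lambda=0$ and the interval is $\mathbb R$. The procedure uses $s$ and $\bar\sigma$, but not $\phi$.

Minimizing a worst-case bias, and analyzing the minimum by duality, follow Donoho (1994) and Hirshberg and Wager (2021). Javanmard and Montanari (2014) constrain $\|v\|_\infty$ to handle non-Gaussian errors.

## 3. The minimax rate

For real $m>0$, define
$$\mathcal K(m)=\frac1k\sup_{k\le t\le k^2}t\,\phi(t/m)+\Big\{\int_{k^2}^\infty\phi(t/m)^2\,dt\Big\}^{1/2}. \tag{3.1}$$
This is nondecreasing in $m$. Its form resembles the interpolation formula of Holmstedt (1970).

To read (3.1), think of $\phi(t/n)$ as the $t$th largest residual in the sample. The sizes of the first $k$ residuals do not enter. Those ranked between $k$ and $k^2$ enter through a weak $\ell_1$ norm. Only those ranked after $k^2$ contribute their sum of squares, as they would in least squares.

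### 3.1. Upper bound

**Proposition 1.** *Under Assumption 2, the following hold with probability at least $1-1/p$.*

1. *If $\mathcal K(n/288)>0$, then $L_1(\hat v_1)\le4/\mathcal K(n/288)$.*
2. *If $\phi(u)=\tau\mathbf 1\{u\le\rho\}$, $n\rho\ge288k$ and $\lambda=\sqrt n/k$, then $\|\hat v_\lambda\|_\infty\le C$ and $B(\hat v_\lambda)\le C\sqrt k/n$, where $C$ depends only on $\tau$ and $\rho$.*

**Theorem 1.** *Suppose that Assumption 1 holds and $p\ge2/\alpha$. Conditionally on any design, the interval (2.4) covers $\beta_j$ with probability at least $1-\alpha$. If Assumption 2 also holds, then with probability at least $1-1/p$ its length is at most*
$$C_\alpha\,\bar\sigma/\mathcal K(n/288),$$
*where $C_\alpha$ depends only on $\alpha$.*

**Remark 1.** The same proofs apply to any linear combination $a^\top\beta$. One replaces $h_j$ by $a^\top h$ and $\hat\beta_j$ by $a^\top\hat\beta$, and imposes Assumption 2 on all forms $h^\top x$ with $a^\top h=1$.

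### 3.2. Lower bound

The next result shows that Theorem 1 is optimal for every profile, among all procedures.

**Theorem 2.** *Fix $\gamma\in[0,1/2)$ and $\varepsilon\in(0,1)$. There are constants $C$ and $p_0$, depending only on $\gamma$ and $\varepsilon$, with the following property. Suppose that the errors are standard normal, $p\ge p_0$, $s\le p^\gamma$ and $k\le n$. Let $\phi$ be any profile, and let $\delta>0$ satisfy $\delta\,\mathcal K(Cn)\le1/10$. Then every estimator $T$ satisfies*
$$\sup_{\Theta(\phi,s)}\mathbb P(|T-\beta_j|\ge\delta)\ge\frac{1-\varepsilon}2 .$$
*Moreover, every interval with coverage at least $1-\alpha$ on $\Theta(\phi,s)$ has, at some point of $\Theta(\phi,s)$, length at least $2\delta$ with probability at least $1-2\alpha-\varepsilon$.*

In the least favorable design, each nuisance column is a noisy copy of a component of $X_j$. The noise is Cauchy, so averaging columns does not reduce it, and Assumption 2 holds even for dense $b$. We then condition the total noise in the $s$ active columns to be bounded. The resulting $\chi^2$ divergence is $O(k/n)$ per row, which is too small to reveal the active set. A second type of row, with probability of order $k/n$, makes the largest residuals uninformative however large they are.

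### 3.3. Examples

We call $r$ the minimax rate when the bounds of Theorems 1 and 2 are both of order $r$.

**Corollary 1.** *Assume the conditions of Theorem 2.*

1. *If $\phi(u)=\tau\mathbf 1\{u\le\rho\}$ and $n\rho\ge288k$, then, uniformly in $\tau$ and $\rho$, the minimax rate is*
$$\frac1\tau\Big(\frac1{\sqrt{n\rho}}+\frac k{n\rho}\Big).$$
2. *If $\phi(u)=u^{-1/q}\mathbf 1\{u\le1/2\}$ for a fixed $q>0$ and $n\ge576k$, the minimax rate is as follows.*

| Tail index | Minimax rate |
|---|---|
| $q>2$ | $n^{-1/2}+k/n$ |
| $q=2$ | $\{n\log(e+n/k^2)\}^{-1/2}+k/n$ |
| $1<q<2$ | $k^{2/q-1}n^{-1/q}+k/n$ |
| $q\le1$ | $(k/n)^{1/q}$ |

With $\tau$ and $\rho$ fixed, Part 1 says that the Gaussian rate of Cai and Guo (2017) survives the removal of all moment and eigenvalue conditions.

Part 2 shows a different behavior when $q<2$. If $\beta_{-j}$ were known, least squares would have error $O_p(n^{-1/q})$. Not knowing it multiplies this rate by a diverging factor, even when $s=1$. For these profiles there is no range of sparsity in which the nuisance parameter is free.

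## 4. Asymptotic normality

In this section $n\to\infty$, and the error distribution is fixed with variance $\sigma^2>0$. The constants $\tau,\rho,M$ are also fixed.

**Assumption 3.** $\max_lEx_l^2\le M$, and $\mathbb P(|h^\top x|\ge\tau)\ge\rho$ for every unit vector $h\in\mathbb R^p$.

Under this assumption the exhaustive search can be avoided. Write $|b|_{\mathbf X}=\sum_l\|X_l\|\,|b_l|$, and consider the Lasso
$$\min_b\ \tfrac12\|Y-\mathbf Xb\|^2+4\bar\sigma\sqrt{\log p}\;|b|_{\mathbf X} \tag{4.1}$$
together with the quadratic program
$$\begin{aligned}&\min_{u,v}\ \frac{\|v\|^2}n+\frac{n}{\log p}u^2+\frac{\|v\|_\infty^2}{\sqrt n}\\ &\text{subject to}\quad v^\top X_j=n,\qquad |v^\top X_l|\le u\sqrt n\,\|X_l\|\quad(l\ne j).\end{aligned} \tag{4.2}$$
This is the one-group program of Yi and Zhang, with normalized columns and one extra term.

**Theorem 3.** *Suppose that Assumption 1 holds and $s\log p=o(\sqrt n)$. Consider either of the following cases.*

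1. *Assumption 2 holds with $\phi(u)=\tau\mathbf 1\{u\le\rho\}$, and $Ex_j^2\le M$. The estimator $\hat\beta$ is that of Section 2.2, and $v=\hat v_\lambda$ with $\lambda=\sqrt n/k$.*
2. *Assumption 3 holds, $\hat\beta$ solves (4.1), and $v$ solves (4.2).*

*Let $\hat\sigma^2=n^{-1}\|Y-\mathbf X\hat\beta\|^2$. Then $\|v\|=O_p(\sqrt n)$ and*
$$\frac{n\{\tilde\beta_j(v)-\beta_j\}}{\hat\sigma\|v\|}\ \to^d\ N(0,1).$$

For sub-gaussian designs, neither change to the program is needed. Given a partition $\mathcal A_1,\mathcal A_2$ of $\{1,\dots,p\}\setminus\{j\}$, the direction $\tilde v$ of Yi and Zhang minimizes
$$\frac{\|v\|^2}n+\frac n{\log p}\sum_{r=1}^2C_r\max_{l\in\mathcal A_r}\big|n^{-1}v^\top X_l\big|^2\quad\text{subject to } v^\top X_j=n. \tag{4.3}$$

**Proposition 2.** *Suppose that the rows are centered with bounded sub-gaussian norm, that the smallest eigenvalue of their covariance is bounded away from zero, and that $\log p=o(n)$. For fixed $C_1,C_2>0$ and a nonrandom partition,*
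$$\|\tilde v\|_\infty/\|\tilde v\|=O_p\big(\sqrt{\log n/n}\big).$$

Hence $\|\tilde v\|_r/\|\tilde v\|\to0$ in probability for every $r>2$, which suffices for the central limit theorem. The conclusion extends to a data-driven partition that equals a nonrandom one with probability tending to one. That is the situation in Theorem 1 of Yi and Zhang.

## 5. Concluding remarks

Formula (3.1) explains the condition $s\log p\ll\sqrt n$ as a count of rows: the classical sum of squares starts only after the first $(s\log p)^2$ of them.

The estimator that attains (3.1) for every profile is not shown to be computable in polynomial time. We obtain polynomial time only in Case 2 of Theorem 3. Also, the least favorable design has no mean, so Theorem 2 does not by itself give a lower bound for subclasses with moment bounds.

## Supplementary Material

Section S1.1 collects the probability bounds. The results of Sections 3 and 4 are proved in Sections S1.2 and S1.3.

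## S1 Technical Details

For $z\in\mathbb R^n$ and real $t>0$, let $z^*(t)$ be the $\lceil t\rceil$th largest of the $|z_i|$, with $z^*(t)=0$ for $t>n$. Then
$$z^*(t)\le\min\big(\|z\|_1/t,\ \|z\|/\sqrt t\big),\qquad\int_0^\infty z^*(t)^2dt=\|z\|^2 .$$
Fewer than $t$ of the $|z_i|$ exceed $z^*(t)$. Therefore $(z_1+z_2+z_3)^*(3t)\le z_1^*(t)+z_2^*(t)+z_3^*(t)$ for any three vectors.

### S1.1 Concentration Inequalities

We use the relative deviation inequality of Vapnik and Chervonenkis, in the form given by Anthony and Shawe-Taylor (1993). For a class of sets with shatter coefficient $\mathbb S$, and the empirical measure $P_n$ of $n$ i.i.d. draws from $P$,
$$\mathbb P\Big(\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}>t\Big)\le4\,\mathbb S(2n)\,e^{-nt^2/4}. \tag{S1.1}$$

**Lemma 1.** *For any row distribution, there is an event $\Omega$ of probability at least $1-1/p$ on which, for all $h\in\mathbb R^p$,*
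$$\#\{i:|X_{i,\cdot}^\top h|\ge1\}\ \ge\ \frac n2\,\mathbb P(|h^\top x|\ge1)-24\|h\|_0\log p .$$

*Proof of Lemma 1.* Fix $d\ge1$. If $\|h\|_0=d$, the set $\{|h^\top x|\ge1\}$ is a union of two half-spaces in $d$ of the coordinates. By Sauer's lemma, these sets have
$$\mathbb S(2n)\le p^d(2n+1)^{2(d+1)}\le p^{9d}.$$
Take $nt^2=48d\log p$ in (S1.1). Outside an event of probability $4p^{-3d}$, all these sets satisfy
$$P_n(A)\ge P(A)-t\sqrt{P(A)}\ge P(A)/2-t^2/2.$$
Finally, $\sum_{d\ge1}4p^{-3d}\le1/p$. $\square$

**Lemma 2.** *Under Assumption 1, conditionally on any design, the estimator of Section 2.2 satisfies $\|\mathbf X(\hat\beta-\beta)\|\le16\bar\sigma\sqrt k$ with probability at least $1-1/p$.*

*Proof of Lemma 2.* Put $z=\mathbf X(\hat\beta-\beta)$. The definition of $\hat\beta$ gives $\|z\|^2\le2\epsilon^\top z$. The vector $z$ lies in one of at most $p^{2s}$ subspaces, each of dimension at most $3s$. Take a $1/2$-net of the unit sphere in each subspace, and let $\mathcal N$ be the union of the nets. Then $|\mathcal N|\le p^{2s}5^{3s}\le p^{7s}$ and $\|z\|\le4\max_{w\in\mathcal N}w^\top\epsilon$. Each $w^\top\epsilon$ exceeds $4\bar\sigma\sqrt k$ with probability at most $p^{-8s}$. The union bound gives the claim. $\square$

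The next lemma is a version of the transfer principle in Oliveira (2013) and Lecué and Mendelson (2017). Its proof, like that of Proposition 1, uses Maurey's sampling argument (Pisier, 1981).

**Lemma 3.** *Suppose that Assumption 3 holds and $\log p=o(n)$. Let $\mathbf X'$ be $\mathbf X$, or $\mathbf X$ with any one row deleted. There are $c,C>0$, depending only on $\tau$ and $\rho$, such that for large $n$, on $\Omega$,*
$$cn\|h\|^2\le\|\mathbf X'h\|^2+C\frac{\log p}n|h|_{\mathbf X}^2\qquad\text{for all }h\in\mathbb R^p .$$

*Proof of Lemma 3.* Let $d=\lfloor\rho n/(96\log p)\rfloor$. By Lemma 1, every $d$-sparse $g$ has $|X_{i,\cdot}^\top g|\ge\tau\|g\|$ in at least $\rho n/4$ rows. Thus $\|\mathbf X'g\|^2\ge cn\|g\|^2$ with $c=\tau^2\rho/8$. In particular, no column is zero.

For $h\ne0$, consider the random vector that equals $|h|_{\mathbf X}\operatorname{sign}(h_l)e_l/\|X_l\|$ with probability $\|X_l\||h_l|/|h|_{\mathbf X}$. Its mean is $h$, and its image under $\mathbf X'$ has norm at most $|h|_{\mathbf X}$. The average $\bar g$ of $d$ independent copies is $d$-sparse, so
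$$cn\|h\|^2\le cnE\|\bar g\|^2\le E\|\mathbf X'\bar g\|^2\le\|\mathbf X'h\|^2+|h|_{\mathbf X}^2/d.\qquad\square$$

### S1.2 Technical details in Section 3

*Proof of Proposition 1.* Fix a design in $\Omega$, and write $\psi(t)=\phi(288t/n)$. In both parts of the proposition, $\psi(k)>0$. We proceed in three steps.

**1. Sparse vectors.** We claim that
$$|h_j|\,\psi(t)\le(\mathbf Xh)^*(72t)\qquad\text{whenever }\|h\|_0\log p\le3t. \tag{S1.2}$$
We may suppose that the left side is positive, so that $288t/n\le1/2$. Apply Lemma 1 to $h/\{|h_j|\psi(t)\}$. By Assumption 2, at least $144t-72t$ entries of $\mathbf Xh$ have absolute value at least $|h_j|\psi(t)$. This proves (S1.2).

**2. Duality.** Let
$$\mathcal H=\{(h_j,\mathbf Xh):\ \|h_{-j}\|_0\le2s,\ \|\mathbf Xh\|\le\lambda\sqrt k\}.$$
This set is symmetric. It is closed, being a finite union of subspaces intersected with a closed set. It is bounded by (S1.2) with $t=k$. Also let
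$$\mathcal Y=\{g+y:\ \|g\|\le1,\ \|y\|_1\le\lambda k\}.$$
Then
$$L_\lambda(v)=\max_{(a,z)\in\operatorname{conv}\mathcal H,\ z'\in\mathcal Y}\big\{a+n^{-1}v^\top(z'-z)\big\}.$$
The maximum is over a compact convex set, so the minimax theorem gives
$$\ell:=\min_vL_\lambda(v)=\max\{a:\ (a,z)\in\operatorname{conv}\mathcal H,\ z\in\mathcal Y\}.$$
Consequently there is a finitely supported random vector $h$, with $\|h\|_0\le3s$ and $\|\mathbf Xh\|\le\lambda\sqrt k$, such that
$$Eh_j=\ell,\qquad E\,\mathbf Xh=g+y,\qquad\|g\|\le1,\qquad\|y\|_1\le\lambda k .$$
Here and in the next step, expectations are over $h$ only.

**3. Sampling at each scale.** Fix $t\ge k$ and put $m=\lfloor t/k\rfloor\ge t/(2k)$. Let $\bar h$ be the average of $m$ independent copies of $h$, and let $r=\mathbf X\bar h-g-y$. Then
$$\|\bar h\|_0\log p\le3t,\qquad E\|r\|\le\lambda\sqrt{k/m}\le\lambda k\sqrt{2/t}.$$
By (S1.2), every realization satisfies
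$$|\bar h_j|\,\psi(t)\le g^*(24t)+\frac{\lambda k}{24t}+\frac{\|r\|}{\sqrt{24t}} .$$
Taking expectations and using $E|\bar h_j|\ge\ell$, we obtain
$$\ell\,\psi(t)\le g^*(t)+\frac{\lambda k}t\qquad\text{for all }t\ge k. \tag{S1.3}$$
The vector $g$ is the same for all $t$.

For Part 1, take $\lambda=1$. If $k\le t\le k^2$, then $g^*(t)\le t^{-1/2}\le k/t$, so $\ell\,t\psi(t)/k\le2$. On $(k^2,\infty)$, each term on the right of (S1.3) has $L^2$ norm at most one. Hence $\ell\,\mathcal K(n/288)\le4$.

For Part 2, take $t=n\rho/288$ and $\lambda k=\sqrt n$ in (S1.3). This gives $\ell\le C/\sqrt n$, and both claims follow from (2.3). $\square$

*Proof of Theorem 1.* The direction $\hat v_1$ depends only on $\mathbf X$. Given $\mathbf X$, we therefore have $|\hat v_1^\top\epsilon|\le\bar\sigma\|\hat v_1\|\sqrt{2\log(4/\alpha)}$ with probability at least $1-\alpha/2$. Coverage follows from (2.2), Lemma 2 and $1/p\le\alpha/2$. The length is at most $2\bar\sigma\max\{16,\sqrt{2\log(4/\alpha)}\}L_1(\hat v_1)$, which Proposition 1 bounds. $\square$

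For the lower bound we use the following inequality of Hoeffding (1948).

**Lemma 4.** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d., and let $F$ be a square-integrable symmetric function of $s$ of them. For index sets $S,S'$ of size $s$,*
$$\operatorname{Cov}\{F(\zeta_S),F(\zeta_{S'})\}\le\frac{|S\cap S'|}s\operatorname{Var}F(\zeta_S).$$

*Proof of Lemma 4.* Let $\sigma_r^2$ be the variance of an order-$r$ component in the Hoeffding decomposition, and let $m=|S\cap S'|$. The covariance is $\sum_{r\ge1}\binom mr\sigma_r^2$, and the variance is $\sum_{r\ge1}\binom sr\sigma_r^2$. Now use $\binom mr\le\frac ms\binom sr$. $\square$

*Proof of Theorem 2.* Choose $\theta>0$ with $310\,\theta<1-2\gamma$ and $\sqrt\theta\le\varepsilon/2$. Set $C=1/\theta$ and $\eta=\theta k/n<1/310$. A change of variables in (3.1) turns the condition on $\delta$ into
$$\frac\delta\eta\sup_{\eta\le u\le k\eta}u\phi(u)+\delta\Big\{\frac k\eta\int_{k\eta}^\infty\phi(u)^2du\Big\}^{1/2}\le\frac1{10}. \tag{S1.4}$$
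We prove the theorem in five steps. Step 4 is the second moment method for a random support, as in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017).

**1. The design.** Fix $S\subset\{1,\dots,p\}\setminus\{j\}$ with $|S|=s$, and let
$$\beta^\pm=\pm\Big(\delta e_j-\sum_{l\in S}e_l\Big).$$
Each row is of type I with probability $1-40\eta$ and of type II otherwise. It is built from variables $(\zeta_l)_{l\neq j}$ and from $U\sim U(0,1)$, $V\sim U(-1,1)$ and a centered Cauchy variable $W$ of scale $\eta$. The variables $U,V,W$ are mutually independent, and independent of the type and of $\zeta$. Write $N=\sum_{l\in S}\zeta_l$.

*Type I.* Let $D=10\,\delta V\phi(\max\{U/2,k\eta\})$, and set
$$x_j=(W+D)/\delta,\qquad x_l=W/s+\zeta_l\quad(l\ne j).$$
Under the *null law*, the $\zeta_l$ are i.i.d. centered Cauchy of scale $\eta/s$, so $N$ is Cauchy of scale $\eta$. The design uses the null law conditioned on $|N|\le1$. The excluded event has null probability $(2/\pi)\arctan\eta\le\eta$. Note that
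$$x^\top\beta^\pm=\pm(D-N).$$

*Type II.* Let $A=\phi(10\eta U)$, and set
$$x_j=A,\qquad x_l=2\delta A\zeta_l\quad(l\ne j).$$
Under the null law, the $\zeta_l$ are i.i.d., equal to $1$ or $-1$ with probability $1/(4s)$ each, and zero otherwise. The design keeps this law outside $S$. Independently, it takes $\zeta_S=0$ with probability $1/2$, and otherwise takes $\zeta_S$ to be a uniformly chosen coordinate vector. Then
$$x^\top\beta^\pm=\pm\delta A(1-2N),$$
where $1-2N$ is a uniform random sign.

**2. Verification of Assumption 2.** Fix $b$ and put $\Delta=x_j-b^\top x_{-j}$. We need only consider $u$ with $\phi(u)>0$.

First let $u\le10\eta$. In a type II row, $\Delta=A(1-2\delta b^\top\zeta)$. By symmetry, the event $\{\zeta_S=0,\ b^\top\zeta\le0\}$ has probability at least $1/4$, and on it $|\Delta|\ge A$. Therefore
$$\mathbb P(|\Delta|\ge\phi(u))\ge40\eta\cdot\tfrac14\cdot\mathbb P(10\eta U\le u)=u .$$

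Now let $10\eta<u\le1/2$, and consider a type I row under the null law. With $a=\delta\sum_lb_l/s$, we have $\delta\Delta=D+G$, where
$$G=(1-a)W-\delta b^\top\zeta .$$
The variable $G$ is independent of $(U,V)$. It is centered Cauchy with scale
$$\eta|1-a|+\eta\delta\|b\|_1/s\ \ge\ \eta(|1-a|+|a|)\ \ge\ \eta .$$
We claim that
$$\mathbb P\big(|D+G|\ge\delta\phi(u)\big)\ge1.5u. \tag{S1.5}$$

If $u\le k\eta$, then $\delta\phi(u)\le\eta/(10u)$ by (S1.4). The density of $G$ is symmetric and unimodal, so adding $D$ cannot increase the mass of a centered interval. The probability in (S1.5) is thus at least $(2/\pi)\arctan(10u)$. This function is concave, vanishes at zero and exceeds $3/4$ at $u=1/2$. Hence it is at least $1.5u$.

If $u>k\eta$, consider the event $U\le2u$. Given such a $U$, the variable $D$ is uniform on an interval of length at least $20\delta\phi(u)$. So $|D+G|<\delta\phi(u)$ has conditional probability at most $0.1$, and the probability in (S1.5) is at least $1.8u$.

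Conditioning on $|N|\le1$ lowers the probability in (S1.5) by at most $\eta<u/10$. For the actual design it follows that
$$\mathbb P(|\Delta|\ge\phi(u))\ge(1-40\eta)(1.4u)\ge u .$$

**3. Divergence of one row.** We give the statistician the variables $\Lambda=(\text{type},U,V,W)$ and $\zeta$ for every row. The design is a function of these variables that does not involve $S$ or the sign of $\beta$. A lower bound for this larger experiment therefore suffices.

Let $P_{S,\pm}$ be the law of $(\Lambda,\zeta,y)$ for one observation. The law of $(\Lambda,y)$ does not depend on $S$. Define $Q_\pm$ by keeping this law and, given $(\Lambda,y)$, drawing $\zeta$ from the null law of the row's type. Put $F_S=dP_{S,\pm}/dQ_\pm$. Given $(\Lambda,y)$, this ratio is a symmetric function of $\zeta_S$, the same function for every $S$, and its mean under $Q_\pm$ is one.

Consider type I. Let $\bar N,\bar N'$ be independent copies of $N$ conditioned on $|N|\le1$. Let $\varphi$ be the standard normal density and $f(y)=E\varphi(y-\bar N')$. By Jensen's inequality,
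$$E_{Q_\pm}(F_S^2\mid\text{type I})\le\frac1{1-\eta}E\int\frac{\varphi(y-\bar N)^2}{f(y)}dy\le\frac{E\exp\{(\bar N-\bar N')^2\}}{1-\eta}.$$
The variable $\bar N$ is symmetric, and
$$E\bar N^2\le\frac1{1-\eta}\int_{-1}^1\frac{\eta z^2}{\pi(\eta^2+z^2)}dz\le\eta .$$
Since $e^z\le1+14z$ on $[0,4]$, the conditional second moment is at most $(1+28\eta)/(1-\eta)\le1+30\eta$.

Consider type II. Because $(1-1/(2s))^s\ge1/2$, the law of $\zeta_S$ has density at most $4$ with respect to the null law. The density of $y$ given $\Lambda$ is an equal mixture of two normal densities, one of which is its density given $(\Lambda,\zeta)$. Hence $F_S\le8$, and the conditional second moment is at most $8$.

Combining the two types gives $E_{Q_\pm}F_S^2\le1+30\eta+7\cdot40\eta=1+310\eta$. Apply Lemma 4 conditionally on $(\Lambda,y)$ and integrate to obtain
$$E_{Q_\pm}(F_SF_{S'})\le1+310\,\eta\,|S\cap S'|/s. \tag{S1.6}$$

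**4. Hiding the support.** Take $s$ disjoint blocks of nuisance indices, each of size $m=\lfloor(p-1)/s\rfloor\ge p/(3s)$. Form $S$ by choosing one index uniformly and independently from each block. Let $\bar P_\pm$ be the resulting mixture of the laws $P_{S,\pm}^{\otimes n}$.

For independent $S$ and $S'$, the overlap $|S\cap S'|$ is binomial with parameters $s$ and $1/m$. Since $n\eta/s=\theta\log p$, (S1.6) yields
$$1+\chi^2(\bar P_\pm\,\|\,Q_\pm^{\otimes n})\le E\,p^{310\theta|S\cap S'|}\le\Big(1+\frac{p^{310\theta}}m\Big)^s\le\exp\big(3p^{2\gamma-1+310\theta}\big).$$
The exponent of $p$ is negative. Thus $\mathrm{TV}(\bar P_\pm,Q_\pm^{\otimes n})\le\varepsilon/4$ for $p\ge p_0(\gamma,\varepsilon)$.

**5. Comparing the two signs.** The laws $Q_+$ and $Q_-$ give the same distribution to $(\Lambda,\zeta)$, and they agree on type II rows. In a type I row, $y$ is conditionally distributed as $\pm D+\bar N+\epsilon_1$. Convexity of the Kullback–Leibler divergence gives
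$$\mathrm{KL}(Q_+^{\otimes n}\,\|\,Q_-^{\otimes n})\le2nED^2.$$
By the definition of $D$, the identity $n=\theta k/\eta$, and (S1.4),
$$nED^2\le\frac{200\,\theta}3\,\delta^2\Big\{k^2\phi(k\eta)^2+\frac k\eta\int_{k\eta}^\infty\phi(u)^2du\Big\}\le\theta .$$
Pinsker's inequality and Step 4 now give $\mathrm{TV}(\bar P_+,\bar P_-)\le\sqrt\theta+\varepsilon/2\le\varepsilon$.

The two mixtures are supported on finitely many points of $\Theta(\phi,s)$, with $\beta_j=\delta$ and $\beta_j=-\delta$ respectively. For any estimator, $\bar P_+(T\le0)+\bar P_-(T>0)\ge1-\varepsilon$, which proves the first claim. Under $\bar P_+$, a valid interval contains $\delta$ with probability at least $1-\alpha$, and contains $-\delta$ with probability at least $1-\alpha-\varepsilon$. This proves the second claim. $\square$

*Proof of Corollary 1.* For the step profile and $m\rho\ge k$,
$$\mathcal K(m)=\tau\big\{\min(m\rho,k^2)/k+(m\rho-k^2)_+^{1/2}\big\}\asymp\tau\min(\sqrt{m\rho},\ m\rho/k).$$

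For the power profile, let $m\ge2k$ and $t_0=\min(k^2,m/2)$. The first term of (3.1) equals $(m/k)^{1/q}$ if $q\le1$, and $m^{1/q}t_0^{1-1/q}/k$ if $q>1$. The second term is
$$m^{1/q}\Big(\int_{t_0}^{m/2}t^{-2/q}dt\Big)^{1/2}.$$
If $k^2>m/4$, it is bounded by a constant multiple of the first term. If $k^2\le m/4$, its order is $m^{1/q}k^{1-2/q}$ for $q<2$, $\{m\log(m/k^2)\}^{1/2}$ for $q=2$, and $\sqrt m$ for $q>2$.

In each case $\mathcal K(n/288)\asymp\mathcal K(Cn)$, and the reciprocal has the stated order. $\square$

### S1.3 Technical details in Section 4

*Proof of Theorem 3.* Put $h=\beta-\hat\beta$ and $R=\tilde\beta_j(v)-\beta_j-n^{-1}v^\top\epsilon$. We show in each case that
$$\begin{gathered}R=O_p(k/n),\qquad\|\mathbf Xh\|^2=O_p(k),\qquad v^\top X_j/n\to^p1,\\ \|v\|=O_p(\sqrt n),\qquad\|v\|_\infty=O_p(n^{1/4}).\end{gathered} \tag{S1.7}$$

These bounds imply the theorem. Indeed, $\|X_j\|=O_p(\sqrt n)$, so the Cauchy–Schwarz inequality gives $\sqrt n/\|v\|=O_p(1)$. Thus $nR/\|v\|$ and $\|v\|_\infty/\|v\|$ tend to zero in probability. The Berry–Esseen theorem, applied conditionally on $\mathbf X$, shows that $v^\top\epsilon/(\sigma\|v\|)\to^dN(0,1)$. Finally, $\hat\sigma\to^p\sigma$ because $\|\mathbf Xh\|^2=o_p(n)$.

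**Case 1.** Taking the vector $e_j/\|X_j\|$ in the definition of $B$ gives
$$|1-v^\top X_j/n|\le B(v)\|X_j\|. \tag{S1.8}$$
All of (S1.7) now follows from Part 2 of Proposition 1, Lemma 2 and (2.2).

**Case 2.** Assumption 3 implies Assumption 2 with the step profile. Apply Part 2 of Proposition 1 with $s=1$. With probability tending to one, it gives a direction $w$ with $\|w\|_\infty\le C$ and $B(w)\le C\sqrt{\log p}/n$. Testing $B$ on coordinate vectors shows that $|w^\top X_l|\le C\sqrt{\log p}\,\|X_l\|$ for $l\ne j$. As in (S1.8), $w^\top X_j/n\to^p1$.

Hence $nw/(w^\top X_j)$ is feasible for (4.2) with objective value $O_p(1)$. The solution of (4.2) therefore satisfies the last three statements in (S1.7), and $u=O_p(\sqrt{\log p/n})$.

It remains to control the Lasso. Let $\lambda_0=4\bar\sigma\sqrt{\log p}$. With probability at least $1-2/p$, we have $|X_l^\top\epsilon|\le\lambda_0\|X_l\|/2$ for all $l$. Let $S_0$ be the support of $\beta$ and $\Gamma^2=\sum_{l\in S_0}\|X_l\|^2$. Markov's inequality gives $\Gamma^2=O_p(ns)$. Comparing the objective (4.1) at $\hat\beta$ and at $\beta$ yields
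$$\|\mathbf Xh\|^2+\lambda_0|h|_{\mathbf X}\le4\lambda_0\sum_{l\in S_0}\|X_l\||h_l|\le4\lambda_0\Gamma\|h\|. \tag{S1.9}$$
In particular, $|h|_{\mathbf X}\le4\Gamma\|h\|$. Since $\Gamma^2\log p/n=o_p(n)$, Lemma 3 gives $\|\mathbf Xh\|^2\ge cn\|h\|^2/2$ with probability tending to one.

By (S1.9), $\|h\|\le8\lambda_0\Gamma/(cn)$. Substituting this back gives $\|\mathbf Xh\|^2=O_p(k)$ and $|h|_{\mathbf X}=O_p(s\sqrt{\log p})$. Finally,
$$|R|=n^{-1}|v^\top\mathbf X_{-j}h_{-j}|\le n^{-1/2}u\,|h|_{\mathbf X}=O_p(k/n).\qquad\square$$

*Proof of Proposition 2.* We use a leave-one-out comparison, a device familiar from El Karoui et al. (2013). Define
$$J(b)=\frac{\log p}n\sum_{r=1}^2\frac{\|b_{\mathcal A_r}\|_1^2}{C_r},\qquad H(b)=\frac{\|\mathbf Xb\|^2}n+J(b)-2b_j,$$
and let $H_i(b)=H(b)-n^{-1}(X_{i,\cdot}^\top b)^2$.

Assumption 3 holds by the Paley–Zygmund inequality. Bernstein's inequality and the union bound give $\max_l\|X_l\|^2\le Cn$ with probability tending to one. On this event,
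$$|b|_{\mathbf X}^2\le2Cn\big(b_j^2+\|b_{-j}\|_1^2\big).$$
Also, $J(b)\ge\|b_{-j}\|_1^2\log p/\{n(C_1+C_2)\}$. By Lemma 3 and $\log p=o(n)$, there is a constant $c'>0$ such that the events
$$\mathcal E_i=\{H_i(b)\ge c'\|b\|^2-2b_j\ \text{ for all }b\},\qquad i=1,\dots,n,$$
hold simultaneously with probability tending to one. The event $\mathcal E_i$ does not depend on row $i$.

On the intersection of these events, $H$ has a minimizer $\hat b$. The objective (4.3), set to $+\infty$ when $v^\top X_j\ne n$, equals
$$\sup_b\big\{n^{-1}\|v\|^2-2n^{-1}v^\top\mathbf Xb+2b_j-J(b)\big\}.$$
The optimality condition for $\hat b$ shows that $(\mathbf X\hat b,\hat b)$ is a saddle point of the expression in braces. Since (4.3) is strictly convex in $v$, we have $\tilde v=\mathbf X\hat b$.

On $\mathcal E_i$, let $b^{(i)}$ be the minimizer of $H_i$ with smallest norm. It does not depend on row $i$, and $H_i(b^{(i)})\le H_i(0)=0$ gives $\|b^{(i)}\|\le2/c'$. Adding the inequalities $H(\hat b)\le H(b^{(i)})$ and $H_i(b^{(i)})\le H_i(\hat b)$, we find
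$$|\tilde v_i|=|X_{i,\cdot}^\top\hat b|\le|X_{i,\cdot}^\top b^{(i)}| .$$
Given the other rows, the right side has bounded sub-gaussian norm. The union bound gives $\|\tilde v\|_\infty=O_p(\sqrt{\log n})$. Since $\|\tilde v\|\ge n/\|X_j\|$, the result follows. $\square$
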